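# Short Proofs for Sample Approximations of Bilevel Stochastic Programming Problems with Probabilistic and Quantile Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov and Ignatov studied optimistic bilevel stochastic problems with a linear lower level and a probabilistic or quantile criterion. We give short proofs of their five theorems. For a lower semicontinuous measurable loss and continuous follower's data with bounded solutions and multipliers, the optimistic loss is a normal integrand on every Borel set of strategies. Given valid bounding functions, the sample problems are equivalent to mixed integer programs, apart from degenerate cases that we specify. On a compact set of strategies the sample problems converge almost surely, under a strict growth condition in the quantile case. The proofs use one complementarity equation and one countable family of events. They require neither the calculus of normal integrands nor epi-convergence.

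**Keywords:** Bilevel programming · Sample approximation · Normal integrand · Probabilistic criterion · Quantile criterion

## 1 Introduction

In a bilevel problem, a leader fixes a strategy and a follower replies by solving an optimization problem that depends on it. With random data, the leader may maximize the probability of an acceptable loss or minimize a quantile of the loss. If the distribution is available only through a sample, probabilities are replaced by frequencies.

Ivanov and Ignatov [1] justified this procedure for a linear follower in three steps. The first step shows that the optimistic loss is a normal integrand; it rests on the theorem on inf-projections of such integrands [2, Proposition 14.47]. The second step reduces the two sample problems to mixed integer programs, each by its own comparison of optimal solutions. The third step takes convergence from Ivanov and Kibzun [3,4], whose approach is based on hypo-convergence of the sample probability function. General laws of large numbers of that type are due to Artstein and Wets [5] and Hess [6].

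This paper proves all three steps directly, with the theorems numbered as in [1]. There are two simplifications.

- The follower's optimality conditions are written as one equation, $\min\{z,w\}=0$. Both reductions then follow from a check of a single scenario, and optimal solutions never have to be compared.
- We use the countably many events "some strategy in a given rational ball has an acceptable loss". They give the measurability of the optimistic loss, the existence of solutions and both convergence theorems.

Apart from elementary facts, we use only linear programming duality, the measurable projection theorem and the strong law of large numbers for the frequency of an event. No result of [1,3–6] is used.

The individual devices are known, and the contribution is the shorter route. Bounded primal–dual pairs and the mixed integer programs come from [1]. Binary encoding of complementarity goes back to Fortuny-Amat and McCarl [7], and scenario indicators for quantile problems appear in [8]. Taking suprema over shrinking balls is Wald's method [9]. Identity (7) below is the usual argument for the measurability of the graph of a closed-valued mapping (cf. [2, Theorem 14.8]).

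We make explicit three restrictions that are tacit in [1]. The set of strategies is Borel in Theorem 1. The follower's problem is solvable for at least one value of its parameters in Theorems 2 and 3. The loss level in these two theorems is less than $+\infty$. Remarks 2 and 3 explain why these restrictions cannot simply be omitted.

## 2 Statement

Let $(\mathcal X,\mathcal F,\mathbf P)$ be a complete probability space of realizations $x$ of a random vector. Let $U\subset\mathbb R^r$ be the nonempty set of leader's strategies, and put $\mathbb R^*=[-\infty,+\infty]$. The follower's feasible and optimal sets are

$$\mathcal Y(u,x)=\{y\in\mathbb R^s\mid A(u,x)y\ge b(u,x),\ y\ge0\},\qquad \mathcal Y^*(u,x)=\operatorname*{Arg\,min}_{y\in\mathcal Y(u,x)}c(u,x)^\top y,\tag{1}$$

where $A(u,x)$ is a $k\times s$ matrix. Denote by $Y$ and $Y^*$ the closures of the unions of all the sets $\mathcal Y(u,x)$ and $\mathcal Y^*(u,x)$, respectively. A loss $\Psi\colon U\times Y\times\mathcal X\to\mathbb R^*$ determines the optimistic loss

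$$\Phi(u,x)=\inf_{y\in\mathcal Y^*(u,x)}\Psi(u,y,x),\qquad \inf\emptyset=+\infty .\tag{2}$$

As in [1], $\Phi$ is called a *normal integrand* if it is lower semicontinuous in $u$ and $\mathcal B(U)\times\mathcal F$-measurable.

For $\varphi\in\mathbb R^*$ and $\alpha\in(0,1]$, put

$$E_\varphi(u)=\{x\mid\Phi(u,x)\le\varphi\},\qquad P_\varphi(u)=\mathbf P(E_\varphi(u)),\qquad \varphi_\alpha(u)=\min\{\varphi\in\mathbb R^*\mid P_\varphi(u)\ge\alpha\}.$$

Since $P_\varphi(u)$ is nondecreasing and right-continuous in $\varphi$,

$$\varphi_\alpha(u)\le\varphi\iff P_\varphi(u)\ge\alpha .\tag{3}$$

The leader's two problems have the optimal values

$$\alpha^*=\sup_{u\in U}P_\varphi(u),\qquad \varphi^*=\inf_{u\in U}\varphi_\alpha(u).\tag{4}$$

Let $U^*$ and $V^*$ be the sets on which these values, finite or not, are attained.

## 3 Existence of Optimal Solutions

Collect the primal and dual variables, and the corresponding slacks, into two vectors:

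$$z=(y,\lambda)\in\mathbb R^{s+k},\qquad w=w(u,z,x)=\big(c(u,x)-A(u,x)^\top\lambda,\ A(u,x)y-b(u,x)\big).$$

By duality and complementary slackness, $y\in\mathcal Y^*(u,x)$ if and only if some $\lambda$ satisfies the componentwise equation

$$\min\{z,w\}=0 .\tag{5}$$

Let $\mathfrak B$ be the countable family of intersections of $U$ with open balls having rational centers and radii. For $B\in\mathfrak B$, put

$$H_\varphi(B)=\{x\mid \Phi(u,x)\le\varphi\text{ for some }u\in B\}.$$

We shall use the classical **projection theorem** [10, Theorem III.23]: *if $T$ is a Borel subset of a Euclidean space and $(\mathcal X,\mathcal F,\mathbf P)$ is complete, then the projection onto $\mathcal X$ of every set in $\mathcal B(T)\times\mathcal F$ belongs to $\mathcal F$.*

**Theorem 1.** *Let $U$ be a Borel set, and assume that*

(i) *$\Psi$ is lower semicontinuous in $(u,y)$ and $\mathcal B(U)\times\mathcal B(Y)\times\mathcal F$-measurable;*

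(ii) *$A$, $b$, $c$ are continuous in $u$ and measurable in $x$;*

(iii) *$Y^*$ is bounded;*

(iv) *there is a compact set $\Lambda^*\subset\mathbb R^k$ such that, for all $u$, $x$ and $y\in\mathcal Y^*(u,x)$, equation (5) holds with some $\lambda\in\Lambda^*$.*

*Then $\Phi$ is a normal integrand.*

Condition (iv) is the condition of [1], required here only for optimal $y$.

*Proof.* The set $Z=Y^*\times(\Lambda^*\cap\mathbb R^k_+)$ is compact. For $\varphi<+\infty$,

$$\Phi(u,x)\le\varphi\iff \text{some } z\in Z \text{ satisfies (5) and } \Psi(u,y,x)\le\varphi .\tag{6}$$

The implication from right to left is duality. Conversely, if $\Phi(u,x)\le\varphi$, then $\mathcal Y^*(u,x)$ is a nonempty bounded polyhedron. Hence the infimum in (2) is attained, and (iv) supplies $\lambda$.

Fix a real $\varphi$. Let $C$ be the set of all $(u,z,x)\in U\times Z\times\mathcal X$ satisfying (5) and $\Psi(u,y,x)\le\varphi$. The function $w$ is continuous in $(u,z)$ and measurable in $x$, hence jointly measurable. Together with (i), this shows that $C$ is measurable and that its $x$-sections are closed in $U\times Z$.

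By (6), the set $\{u\mid\Phi(u,x)\le\varphi\}$ is the projection of such a section along the compact factor $Z$. It is therefore closed in $U$, which gives lower semicontinuity. A point lies outside this closed set exactly when some $B\in\mathfrak B$ contains the point and misses the set. Thus

$$\{(u,x)\mid\Phi(u,x)>\varphi\}=\bigcup_{B\in\mathfrak B}B\times\big(\mathcal X\setminus H_\varphi(B)\big).\tag{7}$$

By (6) again, $H_\varphi(B)$ is the projection of $C\cap(B\times Z\times\mathcal X)$ onto $\mathcal X$, so it belongs to $\mathcal F$. Hence (7) is a countable union of measurable rectangles. ∎

**Corollary 1.** *Let $U$ be Borel, and let (i) and (ii) hold. Suppose that, for all $u$ and $x$, the components of $c$ and $b$ are at least $\kappa>0$ and the follower's optimal value is at most $M<+\infty$. Then $\Phi$ is a normal integrand.*

*Proof.* Equation (5) gives $z\ge0$ and $c^\top y=b^\top\lambda\le M$. All components of $z$ therefore lie in $[0,M/\kappa]$, so (iii) and (iv) hold. ∎

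The next lemma gives existence when $\mathbf Q_n=\mathbf Q$, and convergence when $\mathbf Q_n$ are empirical measures.

**Lemma 1.** *Let $U$ be Borel, let $\Phi$ be a normal integrand, and let $\varphi\in\mathbb R^*$. Then all the sets $H_\varphi(B)$ belong to $\mathcal F$. Suppose that probability measures $\mathbf Q_n,\mathbf Q$ on $\mathcal F$ satisfy $\mathbf Q_n(H_\varphi(B))\to\mathbf Q(H_\varphi(B))$ for all $B\in\mathfrak B$. If $u_n\to u$ in $U$, then*

$$\limsup_{n\to\infty}\mathbf Q_n(E_\varphi(u_n))\le\mathbf Q(E_\varphi(u)).\tag{8}$$

*Proof.* The set $H_\varphi(B)$ is the projection of $\{\Phi\le\varphi\}\cap(B\times\mathcal X)$, so it is measurable. Choose sets $B_1\supset B_2\supset\cdots$ in $\mathfrak B$ that contain $u$ and have diameters tending to zero. For each $j$, we have $E_\varphi(u_n)\subset H_\varphi(B_j)$ for large $n$. The left side of (8) is thus at most $\mathbf Q(H_\varphi(B_j))$. By lower semicontinuity of $\Phi$, the sets $H_\varphi(B_j)$ decrease to $E_\varphi(u)$. Let $j\to\infty$. ∎

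**Corollary 2.** *If $\Phi$ is a normal integrand and $U$ is compact, then both problems (4) have solutions. This remains true with any probability measure $\mathbf Q$ on $\mathcal F$ in place of $\mathbf P$.*

*Proof.* By (8) with $\mathbf Q_n=\mathbf Q$, the probability function is upper semicontinuous. By (3), the quantile function has closed sublevel sets. Both extrema are therefore attained on the compact set $U$. ∎

The following two remarks are not used in any proof.

*Remark 1.* Theorem 1 itself contains a projection theorem. Take $A=b=-1$, $c=0$ and $\Lambda^*=\{0\}$, so that $\mathcal Y^*(u,x)=[0,1]$. Let $\Psi$ vanish on a measurable subset of $[0,1]\times\mathcal X$ with closed $x$-sections and equal $1$ elsewhere. Then $\Phi$ vanishes exactly on the projection of that set. The proof in [1] also relies on the projection theorem, through the equivalence of its definition of a normal integrand with that of [2].

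*Remark 2.* The set $U$ is left unspecified in [1], but Theorem 1 is false for completely arbitrary $U$. Let $T_0$ and $T_1$ be the sets of trees on $\mathbb N$ with no infinite branch and with exactly one. By Becker's theorem, no Borel set contains $T_1$ and misses $T_0$ [11, Exercise 35.2]. Code trees and branches by points of $[0,1]$ in a Borel way.

Take the follower of Remark 1 and $\mathcal X=[0,1]$ with Lebesgue measure. List all pairs $(M_\xi,O_\xi)$, $\xi<2^{\aleph_0}$, of a Borel set $M_\xi\subset[0,1]^2$ and a Borel null set $O_\xi\subset[0,1]$. Recursively choose distinct points $x_\xi\notin O_\xi$. By Becker's theorem, there are $t_\xi\in T_0\cup T_1$ such that $(x_\xi,t_\xi)\in M_\xi$ if and only if $t_\xi\in T_0$.

Let $U$ consist of the points $(x_\xi,t_\xi)$. Put $\Psi(u,y,x)=0$ if $u_1=x$ and $y$ is a branch of $u_2$, and $\Psi=1$ otherwise. For each $x$ this function has at most one zero, so (i)–(iv) hold. Moreover, $\Phi(u,u_1)=0$ if and only if $u_2\in T_1$. If $\Phi$ were jointly measurable, there would be an index $\xi$ such that, for $u\in U$ with $u_1\notin O_\xi$, the equality $\Phi(u,u_1)=0$ is equivalent to $u\in M_\xi$. This fails at $u=(x_\xi,t_\xi)$.

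## 4 Sample Approximations

Let $X^1,X^2,\dots$ be independent random elements of $(\mathcal X,\mathcal F)$ with law $\mathbf P$. Let $\mathbf P_N$ be the empirical measure of the first $N$ of them. Replacing $\mathbf P$ by $\mathbf P_N$ in Sect. 2 defines the functions $P^{(N)}_\varphi$ and $\varphi^{(N)}_\alpha$, the optimal values $\alpha_N$ and $\varphi_N$, and the solution sets $U^{(N)}$ and $V^{(N)}$. Equivalence (3) holds for these functions too.

In this section we fix a realization $x^1,\dots,x^N$ and assume (i)–(iv) and $Y^*\ne\emptyset$. Then $Z$ is nonempty and (6) holds; the Borel property of $U$ is not needed. As in [1], suppose that finite-valued bounding functions are given: a scalar function $\gamma$ of $(u,y,x,\varphi)$ and vector functions $g^-,g^+,h$ of $(u,z,x)$ such that

$$\Psi\le\varphi+\gamma,\qquad -g^-\le w\le g^+,\qquad z\le h\qquad\text{for } u\in U,\ z\in Z,\ x\in\mathcal X,\ \varphi\in\mathbb R.\tag{9}$$

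Let $e$ be the vector of ones and $\circ$ the componentwise product. For one scenario $x$, consider the following constraints on $z\in Y\times\mathbb R^k$, $\delta\in\{0,1\}$ and $\theta\in\{0,1\}^{s+k}$:

$$\Psi(u,y,x)\le\varphi+(1-\delta)\gamma,\tag{10}$$

$$-(1-\delta)g^-\le w\le\big(\theta+(1-\delta)e\big)\circ g^+,\tag{11}$$

$$0\le z\le\big((2-\delta)e-\theta\big)\circ h.\tag{12}$$

These are exactly constraints (17)–(23) of [1], with

$$\gamma=\gamma_1,\qquad g^-=(\gamma_5,\gamma_2),\qquad g^+=(\gamma_6,\gamma_3),\qquad h=(\gamma_7,\gamma_4),\qquad \theta=(\zeta,\eta).$$

At $\varphi=-\infty$, where $\gamma$ is undefined, (10) is read as $\Psi=-\infty$ if $\delta=1$ and is omitted if $\delta=0$.

**Lemma 2.** *Fix $u$, $x$, $\delta$ and $\varphi<+\infty$. System (10)–(12) has a solution $(z,\theta)$ if and only if $\delta=0$ or $\Phi(u,x)\le\varphi$.*

*Proof.* If $\delta=0$, take $\theta=0$ and any $z\in Z$. The constraints follow from (9), because $0\le z\le h\le2h$.

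If $\delta=1$, the system reads

$$\Psi(u,y,x)\le\varphi,\qquad 0\le w\le\theta\circ g^+,\qquad 0\le z\le(e-\theta)\circ h .$$

Here $\theta_i=0$ forces $w_i=0$, and $\theta_i=1$ forces $z_i=0$. So (5) holds, $y$ is optimal for the follower, and $\Phi(u,x)\le\varphi$. Conversely, if $\Phi(u,x)\le\varphi$, take $z$ from (6) and set $\theta_i=1$ exactly when $z_i=0$. The system then follows from (5) and (9). ∎

Now impose (10)–(12) for every $x=x^\nu$, with separate variables $(z^\nu,\delta_\nu,\theta^\nu)$ and common $u\in U$ and $\varphi$. Under these constraints, the two programs of [1] are

$$\frac1N\sum_{\nu=1}^N\delta_\nu\to\max\qquad(\varphi<+\infty\text{ is fixed}),\tag{13}$$

$$\varphi\to\min\quad\text{subject to}\quad\frac1N\sum_{\nu=1}^N\delta_\nu\ge\alpha\qquad(\varphi<+\infty\text{ is a variable}).\tag{14}$$

**Theorem 2.** *Assume (i)–(iv), (9), $Y^*\neq\emptyset$ and $\varphi<+\infty$. Then*

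1. *the component $u$ of every optimal solution to (13) belongs to $U^{(N)}$;*
2. *the optimal value of (13) is $\alpha_N$;*
3. *every $u\in U^{(N)}$ extends to an optimal solution to (13).*

*Proof.* Fix $u$. By Lemma 2, the value $\delta_\nu=0$ is always admissible, and $\delta_\nu=1$ is admissible exactly when $x^\nu\in E_\varphi(u)$. These choices are independent for different $\nu$. Hence the maximum of the objective over the remaining variables is attained and equals $P^{(N)}_\varphi(u)$. Maximizing over $u$ gives all three assertions. ∎

**Theorem 3.** *Assume (i)–(iv), (9) and $Y^*\ne\emptyset$. Then*

1. *the component $u$ of every optimal solution to (14) belongs to $V^{(N)}$;*
2. *the infimum in (14) is $\varphi_N$;*
3. *if $\varphi_N<+\infty$, then for every $u\in V^{(N)}$ the pair $(u,\varphi_N)$ extends to an optimal solution to (14).*

*Proof.* By the preceding proof, a pair $(u,\varphi)$ extends to a feasible point of (14) if and only if $P^{(N)}_\varphi(u)\ge\alpha$. By (3), this means $\varphi_\alpha^{(N)}(u)\le\varphi$. So (14) minimizes $\varphi$ over the set $\{(u,\varphi)\mid\varphi^{(N)}_\alpha(u)\le\varphi<+\infty\}$, which gives all three assertions. ∎

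*Remark 3.* The excluded cases are degenerate. If the follower is never feasible, then $Y=\emptyset$ and both programs are infeasible, although $U^{(N)}=V^{(N)}=U$. At $\varphi=+\infty$ the function $\gamma$ is undefined, and admitting this level in (14) by omitting (10) would not help. Indeed, $\delta_\nu=1$ would still force $y^\nu\in\mathcal Y^*(u,x^\nu)$, and hence $\Phi(u,x^\nu)<+\infty$ by (9). Thus for $\varphi_N=+\infty$ the program is infeasible in either reading, while $V^{(N)}=U$.

## 5 Convergence of the Sample Approximations

Write $D(S,T)=\sup_{v\in S}\inf_{u\in T}\|v-u\|$. Both theorems below assume that $\Phi$ is a normal integrand, for which Theorem 1 and Corollary 1 give sufficient conditions. All the solution sets involved are nonempty by Corollary 2.

**Theorem 4.** *Let $\Phi$ be a normal integrand and let $U$ be compact. Then, almost surely, $\alpha_N\to\alpha^*$ and $D(U^{(N)},U^*)\to0$.*

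*Proof.* Fix $u^*\in U^*$. By the strong law of large numbers, almost surely $\mathbf P_N(S)\to\mathbf P(S)$ for $S=E_\varphi(u^*)$ and for the countably many sets $S=H_\varphi(B)$. Fix such an outcome and choose any $u_N\in U^{(N)}$. Along any subsequence on which $u_N\to u$, Lemma 1 gives

$$\alpha^*=\lim P^{(N)}_\varphi(u^*)\le\liminf\alpha_N\le\limsup\alpha_N=\limsup P^{(N)}_\varphi(u_N)\le P_\varphi(u)\le\alpha^* .$$

So $u\in U^*$, and $\alpha_N\to\alpha^*$ along this subsequence. By compactness, every subsequence contains one of this kind. Therefore $\alpha_N\to\alpha^*$ and $\operatorname{dist}(u_N,U^*)\to0$. Choosing $u_N$ with $\operatorname{dist}(u_N,U^*)\ge D(U^{(N)},U^*)-1/N$ completes the proof. ∎

**Theorem 5.** *Let $\Phi$ be a normal integrand and let $U$ be compact. Suppose that for every real $q>\varphi^*$ there is $u_q\in U$ with $P_q(u_q)>\alpha$. Then, almost surely, $\varphi_N\to\varphi^*$, every limit point of any sequence $v_N\in V^{(N)}$ belongs to $V^*$, and $D(V^{(N)},V^*)\to0$.*

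The hypothesis on $u_q$ follows from condition (iii) of [1, Theorem 5], because $P_q(u)$ is nondecreasing in $q$. The further assumption $\Phi>-\infty$ made there is not needed.

*Proof.* Almost surely, $\mathbf P_N(S)\to\mathbf P(S)$ for all $S=H_q(B)$ with rational $q$ and all $S=E_q(u_q)$ with rational $q>\varphi^*$. Fix such an outcome. For each rational $q>\varphi^*$, we have $P^{(N)}_q(u_q)>\alpha$ for large $N$, and then $\varphi_N\le q$. Hence $\limsup\varphi_N\le\varphi^*$.

Choose any $v_N\in V^{(N)}$, and any subsequence on which $(v_N,\varphi_N)$ converges to a point $(v,t)$ of the compact space $U\times\mathbb R^*$. For rational $q>t$, equivalence (3) gives $P^{(N)}_q(v_N)\ge\alpha$ for all large $N$ in this subsequence. Lemma 1 yields $P_q(v)\ge\alpha$, that is, $\varphi_\alpha(v)\le q$. Consequently,

$$\varphi^*\le\varphi_\alpha(v)\le t\le\varphi^* .$$

Thus $t=\varphi^*$ and $v\in V^*$. The assertions follow by compactness, as in the proof of Theorem 4. ∎

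## 6 Conclusion

The five theorems of [1] were derived from the level-set description (6) and two elementary lemmas. Description (6) and the events $H_\varphi(B)$ give the normal integrand property. Lemma 2 gives both mixed integer reductions. Lemma 1 gives existence and both convergence theorems. The arguments are qualitative, and they do not settle the question raised in [1] about the sample size needed for an infinite set of strategies.
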